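# Estimating Label Noise versus Finding Anchor Sets: A Tight Quadratic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown label noise proportions are usually estimated through mixture proportion estimation. That problem is usually solved by finding an anchor set, a region occupied almost entirely by one class. Many conditions are known under which this strategy works. We prove a converse. Given any distribution-free confidence bound for the mixture proportion based on $n$ observations, a polynomial-time black-box algorithm uses $O(n^2\log^2 n)$ observations to learn a set that certifies the same bound. Nothing is assumed about the distributions or the feature space, and no accuracy is lost. The exponent is optimal: we exhibit a bound that no learned set can match with fewer than order $n^2/\log^3 n$ observations. It follows that a model admits uniformly convergent confidence bounds if and only if its approximate anchor sets are learnable.

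The proof rests on a result about arbitrary statistics of labeled data. For any such statistic, nearly quadratically many observations suffice to learn a small partition of the feature space that the statistic cannot distinguish from a sufficient one. This gives the same converse for the Bayes risk and for every divergence that obeys the data processing inequality.

## 1 Introduction

In mixture proportion estimation (MPE), the data are two independent samples

$$X_0^1,\dots,X_0^n\overset{iid}{\sim}F,\qquad X_1^1,\dots,X_1^n\overset{iid}{\sim}H,$$

from unknown distributions on a measurable space $\mathcal X$. The target is the largest proportion of $H$ contained in $F$,

$$\kappa^*(F|H):=\max\{\kappa: F\ge \kappa H\}=\inf_{S:\,H(S)>0}\frac{F(S)}{H(S)}. \tag{1}$$

Blanchard et al. (2016) showed that this quantity governs classification with label noise. Suppose we observe $\tilde P_0=(1-\pi_0)P_0+\pi_0P_1$ and $\tilde P_1=(1-\pi_1)P_1+\pi_1P_0$, with $\pi_0+\pi_1<1$. Suppose also that the classes are mutually irreducible, meaning $\kappa^*(P_0|P_1)=\kappa^*(P_1|P_0)=0$. Then $\kappa^*(\tilde P_0|\tilde P_1)=\pi_0/(1-\pi_1)$, and two calls to MPE determine the noise. A set attaining the infimum in (1) has probability zero under $P_0$. It is called an *anchor set*.

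The estimator of Blanchard et al. (2010, 2016) searches VC classes for such a set. It is *honest*: whatever $F$ and $H$ may be, it is unlikely to fall below $\kappa^*$. Those authors show that no estimator converges at a uniform rate over all pairs, and that theirs has a nearly parametric rate when the search includes an anchor set. Later rates also rest on sufficient conditions that make anchor sets learnable. This leaves open whether such conditions are needed. An estimator is free to use moments, coincidences, or any other joint feature of the sample. It might conceivably certify a small value of $\kappa^*$ in models where no good set can be found.

Our first contribution rules this out. Every honest estimator based on $n$ observations can be converted, efficiently and as a black box, into a rule that learns an equally good set from $O(n^2\log^2n)$ observations (Theorem 1). The guarantee holds separately for each pair $(F,H)$. It yields a necessary and sufficient condition for honest estimation at a uniform rate (Corollary 7).

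Our second contribution is the general theorem behind this conversion. For any statistic, honest or not, one can learn a partition with $O(n)$ cells such that the statistic behaves as if the label depended on the features only through the cell (Theorem 4). Honest bounds on other measures of class overlap are therefore also matched by a learned histogram (Theorem 5).

Our third contribution shows that the square cannot be avoided (Theorem 9). So estimators that bypass anchor sets can save observations, and the largest possible saving is a square root, up to logarithmic factors.

### 1.1 Motivating Application

Blanchard et al. (2016) estimate the contamination in samples of neutron and gamma-ray pulses. No true labels are available for these data, and their two estimators disagree. A number reported by a complicated estimator is hard to check in this situation. A set $S$ can be checked by counting fresh observations, and it also tells the experimenter which pulses can be trusted. Our results determine the worst-case cost of asking for the set along with the number.

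### 1.2 Related Work

Rates for MPE have been proved under an anchor set condition (Scott, 2015), under separability by a kernel function (Ramaswamy et al., 2016), and under purity of the top scores of a classifier (Garg et al., 2021). Liu and Tao (2016) and Menon et al. (2015) use the extremes of a class probability estimate. Reeve and Kabán (2019) obtain minimax rates for classification with unknown noise under smoothness assumptions. Most recently, de Juan et al. (2026) reduce estimation of the noise matrix to one-sided selective classification. The reduction given here runs in the opposite direction. The use of one-sided bounds for functionals of this kind goes back to Donoho (1988).

The closest techniques come from complexity theory. The hybrid argument (Yao, 1982) turns a test on $n$ observations into a test on one. Combined with boosting, it reduces learning to refutation for a fixed concept class (Vadhan, 2017; Kothari and Livni, 2018). Boosting against a family of distinguishers also underlies the hard-core lemma (Impagliazzo, 1995), the dense model theorem (Reingold et al., 2008), multicalibration (Hébert-Johnson et al., 2018), and outcome indistinguishability (Dwork et al., 2021). Partitions on whose cells labels look random are used by Casacuba et al. (2024), and for tests on many observations by Marcussen et al. (2025) and Dwork and Tankala (2025).

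We borrow this overall plan, and some polynomial version of Theorem 4 could be assembled from these works. The usual hybrid argument, however, gives advantage $1/n$, which leads to order $n^2$ boosting rounds of at least $n$ observations each. Recalibration costs more still. Reaching the optimal exponent takes two further ideas: a hybrid argument with small variance, and an update that needs no recalibration.

Quadratic gaps between testing and learning are familiar in particular models. Examples are uniformity testing (Paninski, 2008), whose hard instances we reuse, and estimating the accuracy of linear predictors (Kong and Valiant, 2018). Gerber et al. (2023) show that classifier-based tests are minimax optimal over several specific classes. To our knowledge, no earlier result compares arbitrary estimators of $\kappa^*$ with those based on sets.

### 1.3 Notation

We write $Pf=\int f\,dP$, $P^n$ for the product measure, and $PK$ for the image of $P$ under a Markov kernel $K$. Total variation distance is denoted $\mathrm{TV}$, and $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathrm{TV}\le h$, and that $\mathrm{TV}$ and $h^2$ are subadditive over products.

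Statistics may be randomized. Calls to a black box and real arithmetic operations have unit cost. Sets and functions are returned as programs with polynomial running time. The letters $C$ and $c$ denote universal positive constants.

We use three deviation bounds for the empirical distribution $\hat P$ of $m$ real observations.

- **(D1)** The empirical and true distribution functions differ somewhere by more than $\theta$ with probability at most $2e^{-2m\theta^2}$ (Massart, 1990).
- **(D2)** For a fixed set $A$, $\Pr\big(|\hat P(A)^{1/2}-P(A)^{1/2}|>\theta\big)\le2e^{-m\theta^2}$. This follows from Chernoff's bound, because relative entropy dominates $h^2$.
- **(D3)** With probability at least $1-\delta$, every interval $I$ satisfies $|\hat P(I)^{1/2}-P(I)^{1/2}|\le2\sqrt{\log(8(2m+1)^2/\delta)/m}$ (Boucheron et al., 2005, Theorem 5.1).

### 1.4 Outline

Section 2 states the main result. Section 3 develops the hybrid argument, Section 4 learns the partition, and Section 5 extracts an anchor set from it. Section 6 characterizes uniform rates, Section 7 gives the lower bound, and Section 8 treats more than two classes. The two longest proofs are in the appendix.

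## 2 Honest Bounds and Anchor Sets

Let $U$ be a real statistic of $n$ draws from each of $F$ and $H$. We call $U$ *honest* if it satisfies the following condition.

**(H)** $\Pr(U<\kappa^*(F|H))\le\frac14$ for every pair $(F,H)$.

We measure its performance at a given pair by $\operatorname{med}(U):=\min\{a:\Pr(U\le a)\ge\frac12\}$.

Any learned set $S$ gives an honest bound. Take $m$ fresh draws from each distribution, let $\epsilon_m=\sqrt{\log(4/\delta)/(2m)}$, and put

$$\hat\kappa(S):=\min\left\{1,\ \frac{\hat F(S)+\epsilon_m}{(\hat H(S)-\epsilon_m)_+}\right\}.$$

With probability at least $1-\delta$, both frequencies are within $\epsilon_m$ of their means. On that event $\hat\kappa(S)\ge\kappa^*$, and for $a\le1$,

$$F(S)+4\epsilon_m\le aH(S)\quad\Longrightarrow\quad\hat\kappa(S)\le a. \tag{2}$$

Our main result says that bounds of this form can match every honest bound.

**Theorem 1.** *There is an algorithm with the following property. Given $\delta\in(0,\frac12]$ and black-box access to $U$, it takes at most*

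$$Cn^2\log^2(n/\delta)\log(1/\delta)$$

*draws from each of $F$ and $H$, runs in time polynomial in $n$ and $\log(1/\delta)$, and returns a set $S$. If $U$ is honest, then for every pair $(F,H)$ with $\operatorname{med}(U)<1$, with probability at least $1-\delta$,*

$$F(S)+\frac1{128n}\le\operatorname{med}(U)\,H(S).$$

By (2), a further $O(n^2\log(1/\delta))$ draws give

$$\kappa^*(F|H)\le\hat\kappa(S)\le\operatorname{med}(U)$$

with probability at least $1-2\delta$. If $\operatorname{med}(U)\ge1$, the right-hand inequality is automatic. The left-hand inequality holds even if the black box is not honest. The theorem is proved in Section 5.

## 3 A Hybrid Argument with Small Variance

If a test on $n$ observations separates two distributions, the hybrid argument gives a function of one observation with advantage of order $1/n$. We show that subsampling brings the second moment of this function down to nearly the same order. Throughout, let

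$$\sigma^2:=\frac{4\log(en)}{n}.$$

**Lemma 2.** *Let $Q,G$ be distributions on a space $\mathcal Z$, and let $\phi:\mathcal Z^n\to[0,1]$. From a total of $2n+1$ draws from $Q$ and $G$, one can build a random function $d:\mathcal Z\to[-1,1]$, evaluated with $2n$ calls to $\phi$, such that*

$$\mathbb E\,(Q-G)d=\frac{Q^n\phi-G^n\phi}{n},\qquad \mathbb E\,(Q+G)d^2\le\sigma^2.$$

*Proof.* Draw $\lambda$ uniformly from $[0,1]$, and then $Z_0,\dots,Z_{2n}$ independently from $Q_\lambda=\lambda Q+(1-\lambda)G$. Independently for $i=1,\dots,n$, let $I_i$ be a uniform $(n-1)$-element subset of $\{1,\dots,2n\}$. Let $\phi_i$ be an independent copy of $\phi$ with its arguments randomly permuted and its internal randomness frozen. Define

$$d(z)=\frac1n\sum_{i=1}^n\big[\phi_i(z,Z_{I_i})-\phi_i(Z_0,Z_{I_i})\big].$$

The function $\bar\phi=\mathbb E\phi_i$ is symmetric, and the subtracted terms do not depend on $z$. Hence

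$$\mathbb E[(Q-G)d\mid\lambda]=\big((Q-G)\otimes Q_\lambda^{n-1}\big)\bar\phi=\frac1n\frac{d}{d\lambda}Q_\lambda^n\bar\phi .$$

Integrating over $\lambda$ proves the first claim.

Now fix $\lambda$, and let $Z\sim Q_\lambda$ be independent of everything else. Write the orthogonal decomposition of Hoeffding (1948) under $Q_\lambda$ as $\bar\phi(z_1,\dots,z_n)=\sum_{A}\varphi_{|A|}(z_A)$. With $\tau_r^2=Q_\lambda^r\varphi_r^2$, we have

$$\sum_{r\ge1}\binom nr\tau_r^2=\operatorname{Var}\bar\phi\le\frac14 .$$

A fixed set of $r-1$ indices lies in $I_i$ with probability $p_r=\binom{n-1}{r-1}/\binom{2n}{r-1}\le2^{1-r}$. Averaging $d(Z)$ over the $I_i$ and $\phi_i$ therefore gives

$$\bar d(Z)=\sum_{r=1}^np_r\sum_{\substack{A\subset\{1,\dots,2n\}\\|A|=r-1}}\big[\varphi_r(Z,Z_A)-\varphi_r(Z_0,Z_A)\big].$$

All the terms are orthogonal, so

$$\mathbb E\,\bar d(Z)^2=2\sum_r p_r\binom{n-1}{r-1}\tau_r^2=\frac2n\sum_r rp_r\binom nr\tau_r^2\le\frac1{2n}.$$

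Given the observations, $d(Z)$ is an average of $n$ independent terms in $[-1,1]$ with mean $\bar d(Z)$. Thus $\mathbb E[Q_\lambda d^2\mid\lambda]\le2/n$. Since $Q\le Q_\lambda/\lambda$ and $|d|\le1$,

$$\mathbb E\,Qd^2\le\int_0^1\min\Big\{1,\frac2{n\lambda}\Big\}\,d\lambda\le\frac{2\log(en)}n .$$

The same bound holds for $G$. ∎

We will combine such functions by exponential weights (Freund and Schapire, 1997). Let $a_t(j)\in[-1,1]$ for $j\le k$, let $0<\xi\le1$, and define probability vectors $p_t(j)\propto\exp(\xi\sum_{i<t}a_i(j))$. Then

$$\max_j\sum_{t\le R}a_t(j)\le\frac{\log k}{\xi}+\sum_{t\le R}\sum_jp_t(j)\big[a_t(j)+\xi a_t(j)^2\big]. \tag{3}$$

To see this, telescope the logarithm of the normalizing constant and use $e^x\le1+x+x^2$ for $|x|\le1$. The next lemma controls the random gains that appear when (3) is integrated.

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration. For $t\le R$, let the distribution $G_t$ and the event $E_t$ be $\mathcal F_t$-measurable, and let $v_t:\mathcal Z\to[-1,1]$ be $\mathcal F_{t+1}$-measurable. Suppose that on $E_t$,*

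$$\mathbb E[(Q-G_t)v_t\mid\mathcal F_t]\ge\mu>0,\qquad\mathbb E[(Q+G_t)v_t^2\mid\mathcal F_t]\le\sigma^2 .$$

*Assume $\xi:=\mu/(12\sigma^2)\le\frac13$, and let $A_t=(Q-G_t)v_t-\xi G_tv_t^2$. Then*

$$\Pr\Big(E_1\cap\dots\cap E_R\ \text{ and }\ \sum_{t\le R}A_t\le\frac{R\mu}2-\frac{\log(1/\delta)}\xi\Big)\le\delta .$$

*Proof.* We have $|A_t|\le3$, and the Cauchy–Schwarz inequality gives $A_t^2\le5(Q+G_t)v_t^2$. On $E_t$, therefore,

$$\mathbb E[e^{-\xi A_t}\mid\mathcal F_t]\le1-\xi\mu+6\xi^2\sigma^2\le e^{-\xi\mu/2}.$$

So $\mathbb E\prod_t\mathbf 1_{E_t}e^{-\xi A_t}\le e^{-R\xi\mu/2}$, and Markov's inequality gives the claim. ∎

When $\mu$ is of order $1/n$, this permits a step size $\xi$ of order $1/\log n$. Without the second moment bound, the step size would be of order $1/n$.

## 4 Learning a Partition That Appears Sufficient

Let $Q$ be any distribution of $(X,Y)$ on $\mathcal X\times\{0,1\}$, and let $M$ be the law of $X$. Consider a partition $s:\mathcal X\to\{1,\dots,B\}$ whose cells have positive mass. Let $K_s$ be the kernel that keeps the label and replaces $x$ by an independent draw from $M(\cdot\mid s=s(x))$.

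The distributions $Q$ and $QK_s$ have the same law of $X$ and the same law of $(s(X),Y)$. Under $QK_s$, however, the cell is sufficient: the features carry no further information about the label.

**Theorem 4.** *Let $U$ be any real statistic of $n$ labeled observations, and let $\Delta,\delta\in(0,\frac12]$. There is a black-box algorithm that takes at most*

$$C\Delta^{-4}n^2\log^2\!\big(n/(\Delta\delta)\big)\log(1/\delta)$$

*draws from $Q$, runs in time polynomial in this number, and returns a partition $s$ with at most $32n/\Delta$ cells. For every $Q$, with probability at least $1-\delta$, the cells have positive mass and*

$$\sup_a\big|Q^n(U\le a)-(QK_s)^n(U\le a)\big|\le\Delta .$$

Such a partition is easy to construct from the true class probability function. The point of the theorem is that one can be learned even when that function cannot.

The algorithm uses the parameters

$$\rho=\frac\Delta{32n},\qquad\mu=\frac\Delta{8n},\qquad\xi=\frac\mu{12\sigma^2},\qquad R=\Big\lceil\frac{2\log(4/\delta)}{\xi\mu}\Big\rceil .$$

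It maintains a function $u(x,y)$, initially zero, and the predictor

$$g(x)=\frac{e^{\xi u(x,1)}}{e^{\xi u(x,0)}+e^{\xi u(x,1)}}.$$

Let $G$ be the law of a point $X\sim M$ that is given the label 1 with probability $g(X)$. Each of at most $R$ rounds has three steps, all using fresh data.

1. **Partition.** Draw a sample of values $g(X)$. Set $r_0=0$, and let $r_j$ be the least number for which $(r_{j-1},r_j]$ has empirical mass at least $\rho$. Continue as long as possible, obtaining $r_1<\dots<r_B$. Let $s$ have the cells $\{r_{j-1}<g\le r_j\}$ for $j<B$, together with $\{g>r_{B-1}\}$. Write $K=K_s$.

2. **Compare.** Estimate the distribution function of $U$ under $Q^n$ and under $(QK)^n$. If the estimates differ by at most $3\Delta/4$ everywhere, return $s$. Otherwise choose a test $\phi$, either $\mathbf 1_{\{U\le a\}}$ or $\mathbf 1_{\{U>a\}}$, for which the estimate of $Q^n\phi-(QK)^n\phi$ exceeds $3\Delta/4$.

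3. **Update.** Apply Lemma 2 to $(\phi,Q,G)$ to get $d$, and to $(\phi,QK,GK)$ to get $d'$. Draw an independent representative $X_j\sim M(\cdot\mid s=j)$ of each cell. Add to $u$ the function

$$v(x,y)=\tfrac12\big[d(x,y)-d'(X_{s(x)},y)\big].$$

The update works because $g$ is nearly constant on cells, so that $GK$ is very close to $G$. A test that separates $Q$ from $QK$ must then separate $Q$ from $G$, or $QK$ from $GK$. Either case improves $g$, and $g$ never has to be calibrated. The sample sizes and the analysis are in Appendix A.1.

## 5 From Partitions to Anchor Sets

### 5.1 General Measures of Overlap

Call a real or extended-real functional $\Theta$ of pairs of distributions an *overlap measure* if $\Theta(FK,HK)\ge\Theta(F,H)$ for every Markov kernel $K$. Examples are $\kappa^*$, the Bayes risk at any fixed class prior, one minus the area under the optimal ROC curve, and the negative of any $f$-divergence. Honesty for $\Theta$ means **(H)** with $\Theta$ in place of $\kappa^*$.

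Given a partition $s$ with $B$ cells, let $F_s,H_s$ be the vectors of cell probabilities, and let $\hat F_s,\hat H_s$ be their estimates from fresh samples. Put $\theta=(2048nB)^{-1/2}$. Let $\mathcal B$ be the polytope of pairs $(F',H')$ of probability vectors satisfying

$$\Big|\sqrt{F'(j)}-\sqrt{\hat F_s(j)}\Big|\le\theta,\qquad\Big|\sqrt{H'(j)}-\sqrt{\hat H_s(j)}\Big|\le\theta\qquad\text{for all }j.$$

Finally, set $\gamma=1/(32n)$.

**Theorem 5.** *Let $U$ be honest for an overlap measure $\Theta$. Within the sample and time bounds of Theorem 1, one can learn $s$ and $\mathcal B$ so that, for every $(F,H)$, the following hold with probability at least $1-\delta$.*

*(i) $(F_s,H_s)\in\mathcal B$.*

*(ii) $\Theta(F'',H'')\le\operatorname{med}(U)$ whenever there is $(F',H')\in\mathcal B$ with $\mathrm{TV}(F'',F')\le\gamma$ and $\mathrm{TV}(H'',H')\le\gamma$.*

*In particular, $\Theta(F,H)\le\sup_{\mathcal B}\Theta\le\operatorname{med}(U)$.*

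*Proof.* Let $Q$ be the law of $(X,Y)$, where $Y$ is a fair coin, $X\sim F$ if $Y=0$, and $X\sim H$ if $Y=1$. Define a statistic $U'$ of $4n$ such observations. If each label occurs at least $n$ times, apply $U$ to the first $n$ points with each label. Otherwise set $U'=0$.

The first case has the same probability under $Q$ and under $QK_s$. By Chebyshev's inequality, this probability is at least $1-n/(n+1)^2\ge\frac34$. Apply Theorem 4 to $U'$ with $\Delta=\frac1{32}$ and failure probability $\delta/2$. We obtain $B=O(n)$ cells such that the distribution functions of $U$ under $(F,H)$ and $(FK_s,HK_s)$ differ by at most $\frac1{16}$.

Estimate the cell probabilities from $\lceil\theta^{-2}\log(8B/\delta)\rceil=O(n^2\log(n/\delta))$ draws from each distribution. By (D2), claim (i) fails with probability at most $\delta/2$.

For a probability vector $F'$, let $F'^{\uparrow}=\sum_jF'(j)M(\cdot\mid s=j)$, so that $F_s^\uparrow=FK_s$. Corresponding components of any two members of $\mathcal B$ satisfy $h^2\le4B\theta^2$. Take $(F'',H'')$ as in (ii). The laws of the whole sample under $(F''^\uparrow,H''^\uparrow)$ and $(FK_s,HK_s)$ are within total variation

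$$2n\gamma+\sqrt{8nB\theta^2}=\tfrac18 .$$

Under $(F''^\uparrow,H''^\uparrow)$, the event $U\le a$, where $a$ is the median under $(F,H)$, thus has probability at least $\frac12-\frac1{16}-\frac18>\frac14$. Honesty forces $\Theta(F''^\uparrow,H''^\uparrow)\le a$. Since the map $\uparrow$ is a Markov kernel, (ii) follows. The last claim follows from (i), (ii) and $\Theta(F,H)\le\Theta(F_s,H_s)$. ∎

**Remark.** The proof uses honesty only for reweightings of $M$ that are constant on the learned cells.

### 5.2 Proof of Theorem 1

Apply Theorem 5 with $\Theta=\kappa^*$ and failure probability $\delta/2$, and work on the event where its conclusions hold. Let $a=\operatorname{med}(U)$, so that $0\le a<1$. For $(F',H')\in\mathcal B$ and $b\in[0,1]$, define

$$D(b;F',H')=\sum_j\big(bH'(j)-F'(j)\big)_+=\max_{w\in[0,1]^B}(bH'w-F'w).$$

We claim that $D(a;F',H')\ge\gamma$. If not, then $D:=D(b;F',H')<\gamma$ for some $b\in(a,1)$. The probability vector

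$$F''=bH'+\frac{1-b}{1-b+D}\,(F'-bH')_+$$

satisfies $\mathrm{TV}(F'',F')=D$ and $\kappa^*(F''|H')\ge b>a$. This contradicts Theorem 5(ii).

By the minimax theorem,

$$V(b):=\max_{w\in[0,1]^B}\ \min_{(F',H')\in\mathcal B}(bH'w-F'w)=\min_{\mathcal B}D(b;F',H').$$

So $V(a)\ge\gamma$. The function $V$ is 1-Lipschitz and can be computed by linear programming. Let $\hat a$ be the least multiple of $\gamma/2$ in $[0,1]$ with $V(\hat a)\ge\gamma/2$, and let $w$ attain the maximum. (If there is no such multiple, return $\mathcal X$.) On our event, $\hat a$ exists and $\hat a\le a$.

Regard $w$ as a function on $\mathcal X$. By Theorem 5(i),

$$\int_0^1\big[\hat aH(w>r)-F(w>r)\big]\,dr=\hat aHw-Fw\ge\frac\gamma2 .$$

By (D1), $O(n^2\log(1/\delta))$ fresh draws estimate all of $F(w>r)$ and $H(w>r)$ to within $\gamma/16$, with probability at least $1-\delta/2$. Return the set $S=\{w>r\}$ that maximizes the estimated integrand. Then

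$$aH(S)-F(S)\ge\hat aH(S)-F(S)\ge\frac\gamma4=\frac1{128n}.\qquad∎$$

### 5.3 Bounds on the Bayes Risk

For a class prior $\nu$ and a randomized classifier $w:\mathcal X\to[0,1]$, let $R_\nu(w)=(1-\nu)Fw+\nu H(1-w)$.

**Corollary 6.** *Let $U$ be honest for the Bayes risk $\inf_wR_\nu(w)$. Within the sample and time bounds of Theorem 1, one can learn $w$ such that, for every $(F,H)$, $R_\nu(w)\le\operatorname{med}(U)$ with probability at least $1-\delta$.*

*Proof.* By Theorem 5, every pair in $\mathcal B$ has Bayes risk at most $\operatorname{med}(U)$. Choose $w\in[0,1]^B$ to minimize the largest risk over $\mathcal B$. By the minimax theorem, that largest risk is at most $\operatorname{med}(U)$. Finally, $\mathcal B$ contains $(F_s,H_s)$. ∎

The quantity $\sup_S[H(S)-e^\varepsilon F(S)]$ is an affine function of such a Bayes risk. Audits of differential privacy bound it from below, usually by mounting an attack (Jagielski et al., 2020). Corollary 6 shows that any valid sample-based lower bound on it yields an attack that attains the bound.

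## 6 Rates of Convergence: Sufficiency and Necessity

Let $\mathcal M$ be any set of pairs, and let $\epsilon\in(0,1)$. We disregard pairs with $\kappa^*+\epsilon\ge1$, for which the constant bound 1 is already accurate. Define two sample complexities.

- $n_{\rm est}(\epsilon)$ is the least $n$ for which some honest $U$ has $\operatorname{med}(U)\le\kappa^*+\epsilon$ throughout $\mathcal M$.
- $n_{\rm anc}(\epsilon)$ is the least $N$ for which some rule, given $N$ draws from each distribution, returns a set with $F(S)+N^{-1/2}\le(\kappa^*+\epsilon)H(S)$ with probability at least $\frac34$ throughout $\mathcal M$.

**Corollary 7.** *For every $\mathcal M$ and $\epsilon$,*

$$\tfrac1{24}\,n_{\rm est}(\epsilon)\le n_{\rm anc}(\epsilon)\le C\,n_{\rm est}(\epsilon)^2\log^2\big(2n_{\rm est}(\epsilon)\big).$$

*Proof.* The upper bound is Theorem 1 with $\delta=\frac14$. For the lower bound, use $\hat\kappa(S)$ with $\delta=\frac14$ and $m=23N$. Then $4\epsilon_m\le N^{-1/2}$, and (2) applies. ∎

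Honest estimation is therefore possible at a uniform rate exactly when approximate anchor sets are uniformly learnable. The same equivalence holds for polynomial rates. Both reductions also preserve polynomial running time.

Honesty cannot simply be dropped. Take $H=N(1,1)$ and $F=(1-\kappa)N(0,1)+\kappa H$ with $\kappa\le\frac12$. The sample mean estimates $\kappa$ at the rate $n^{-1/2}$. Yet sets whose ratio is within $\epsilon$ of $\kappa$ have mass smaller than any power of $\epsilon$. The sample mean succeeds by extrapolating from the parametric form.

On the other hand, honesty is automatic once a model also allows one obvious anchor. Add two points $x_0,x_1$ to $\mathcal X$, and for $a\in[0,1]$ put

$$F^a=\tfrac12\big(F+a\delta_{x_0}+(1-a)\delta_{x_1}\big),\qquad H^a=\tfrac12\big(H+\delta_{x_0}\big).$$

Then $\kappa^*(F^a|H^a)=\min\{a,\kappa^*(F|H)\}$. Let $\mathcal M^+$ consist of all $(F^a,H^a)$ for which $(F,H)\in\mathcal M$ or $\kappa^*(F|H)\ge a$. In the second case, the known point $x_0$ is an anchor of mass $\frac12$.

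**Proposition 8.** *Suppose some estimator based on $n$ draws from each distribution has error at most $\epsilon$ with probability at least $\frac23$ throughout $\mathcal M^+$. Then $n_{\rm est}(3\epsilon)\le Cn\log(2/\epsilon)$ for $\mathcal M$.*

*Proof.* By taking the median of $O(\log(2/\epsilon))$ runs, reduce the failure probability to $\epsilon/4$. For each $a\in\{\epsilon,2\epsilon,\dots\}\cap[0,1]$, use the same data to simulate samples from $(F^a,H^a)$. Flag $a$ if the estimate is below $a-\epsilon$. Let $U$ be the least flagged value, or 1 if there is none.

For any $(F,H)$, each $a\le\kappa^*$ is flagged with probability at most $\epsilon/4$. A union bound gives **(H)**. If $(F,H)\in\mathcal M$, the grid point in $(\kappa^*+2\epsilon,\kappa^*+3\epsilon]$ is flagged with probability at least $\frac34$. ∎

## 7 The Quadratic Gap Is Unavoidable

Let $\mathcal X=\{1,\dots,k\}\times\{-1,1\}$, and let $H$ be uniform. For $\omega\in\{-1,1\}^k$, let

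$$F_\omega(i,z)=\frac{1+\epsilon\,\omega_iz}{2k},$$

as in Paninski (2008). Here $\kappa^*=1-\epsilon$, and $\{(i,z):z=-\omega_i\}$ is an anchor set of mass $\frac12$.

For arbitrary $F$ and $H$, the measure $F-aH$ is nonnegative whenever $a\le\kappa^*$. Its values at $(i,1)$ and $(i,-1)$ then have a nonnegative product. A negative product shows that $a>\kappa^*$ without showing which of the two points is responsible. This leads to an honest bound that is accurate long before any anchor can be located.

**Theorem 9.** *Let $n$ be sufficiently large, let $1\le J\le\log n$ be an integer, and set $\epsilon=1/(10J)$. There is a $k$ for which the following hold.*

*(i) Some honest polynomial-time statistic $U$ of $n$ draws from each distribution satisfies $\operatorname{med}(U)\le\kappa^*+\epsilon/10$ for every $\omega$.*

*(ii) Consider any rule that returns a nonempty set $S$ from $N\le c\,n^{2-2/J}/J^3$ draws from each distribution. For some $\omega$,*

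$$\Pr\big(F_\omega(S)/H(S)\le\kappa^*+\epsilon/4\big)<\tfrac23 .$$

Taking $J=\lfloor\log n\rfloor$ shows that Theorem 1 needs order $n^2/\log^3n$ draws, even with unlimited computation. Taking $J$ fixed shows that exponents arbitrarily close to 2 are needed even when a small constant loss of accuracy is allowed. Part (ii) places no restriction on how the set is found. It covers searches over VC classes, thresholds on a learned ROC curve, and extreme points of a class probability estimate. The proof is in Appendix A.2.

## 8 More Than Two Classes

Theorem 4 uses the fact that binary class probabilities can be sorted. For a fixed noise matrix, the lemmas of Section 3 give a converse with any number of classes.

Let $Q$ be the law of $(X,\tilde Y)$, with labels in $\{1,\dots,k\}$. Let $T$ be an invertible matrix of proposed flipping probabilities, $T_{jy}=\Pr(\tilde Y=y\mid Y=j)$. Denoising by $T$ gives the signed measures

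$$Q^T_j(S)=\sum_yQ(X\in S,\tilde Y=y)\,(T^{-1})_{yj}.$$

Call $T$ *feasible* for $Q$ if all of them are nonnegative. This holds exactly when $Q$ can arise by flipping labels according to $T$.

**Theorem 10.** *Let $\Delta,\delta\in(0,\frac12]$. Let $\phi$ be a test on $n$ observations that rejects with probability at most $\alpha$ whenever $T$ is feasible. A black-box algorithm takes $C\Delta^{-2}n^2\log(en)\log(k/\delta)$ draws, runs in polynomial time, and returns functions $w_1,\dots,w_k$. If $Q^n\phi\ge\alpha+\Delta$, then with probability at least $1-\delta$ there are $j$ and $r$ such that*

$$Q_j^T(w_j>r)\le-\frac{\Delta}{8kn}.$$

*Proof.* Put $\mu=\Delta/n$, $\xi=\mu/(12\sigma^2)$ and $R=\lceil4\log(k/\delta)/(\xi\mu)\rceil$. Start from $u(x,j)=0$.

In round $t$, define $G_t$ by drawing $X\sim M$, then a class $j$ with probability proportional to $e^{\xi u(X,j)}$, and then a label from row $j$ of $T$. Obtain $v_t$ by applying Lemma 2 to $(\phi,Q,G_t)$, and add $\sum_yT_{jy}v_t(x,y)$ to $u(x,j)$.

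The matrix $T$ is feasible for every $G_t$, so Lemma 3 applies with each $E_t$ certain. Integrate (3) against $M$ and use Jensen's inequality on the quadratic term. This gives

$$\sum_tQv_t-M\max_ju(\cdot,j)\ge\sum_tA_t-\frac{\log k}\xi\ge\frac{R\mu}4,$$

where the last step holds with probability at least $1-\delta$.

Now $\sum_tQv_t=\sum_jQ^T_ju(\cdot,j)$ and $\sum_jQ_j^T=M$. Hence the functions

$$w_j=\frac{\max_iu(\cdot,i)-u(\cdot,j)}{2R}\in[0,1]$$

satisfy $\sum_jQ_j^Tw_j\le-\mu/8$. Writing each $w_j$ as an integral of indicators of its level sets completes the proof. ∎

## 9 Conclusion

Learnable anchor sets have served as a sufficient condition for estimating label noise. We have shown that they are also necessary for any estimator whose bounds are valid without distributional assumptions. Such an estimator can be replaced by a learned set and a count of fresh observations. The price is a squaring of the sample size, and this price must sometimes be paid.

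Three questions remain open. Our upper and lower bounds differ by a factor of $\log^5n$. The optimal exponent for a prescribed constant loss of accuracy is unknown. With more than two classes we treat one noise matrix at a time, and we do not have an analogue of Theorem 5 for all overlap measures.

## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 4

Let $\delta'=\delta/(8R)$. In Step 1, use the least sample size $L$ for which the bound in (D3), at confidence $\delta'$, is at most $\sqrt\rho/2$. Then $L=O(\rho^{-1}\log(1/(\rho\delta')))$. In Step 2, use $\lceil32\Delta^{-2}\log(4/\delta')\rceil$ independent evaluations of $U$ under each distribution. The number of cells is always at most $1/\rho$. We first analyze the algorithm with exact access to $K$, and then count the draws needed to simulate it.

**Accurate rounds.** Call a round *accurate* if the event in (D3) holds in Step 1 and both estimates in Step 2 are uniformly within $\Delta/8$ of the truth. Given the past, each of these two requirements fails with probability at most $\delta'$. We follow the algorithm only until the first failure.

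In an accurate round, each cell has mass at least $\rho/4$. Each of the open intervals $(r_{j-1},r_j)$ and $(r_B,1)$ has empirical mass below $\rho$, so it contains $g(X)$ with probability at most $4\rho$.

Let $\bar g$ equal $r_j$ on cell $j$, and define $\bar G$ from $\bar g$ as $G$ is defined from $g$. The intervals have total length one, so

$$\mathrm{TV}(G,\bar G)=M|g-\bar g|\le4\rho .$$

Since $\bar GK=\bar G$ and kernels contract total variation,

$$\mathrm{TV}(G,GK)\le8\rho=\frac{\Delta}{4n}. \tag{4}$$

If an accurate round returns $s$, the distribution functions differ by at most $3\Delta/4+2(\Delta/8)=\Delta$, as required. If it does not return, then

$$Q^n\phi-(QK)^n\phi\ge\frac\Delta2 . \tag{5}$$

**Progress.** Let $\mathcal F_t$ contain everything up to the end of Step 2 in round $t$. Let $E_t$ be the event that this round is reached, is accurate, and does not return.

For any distribution $P$ and bounded function $f$, averaging over the representatives gives

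$$\mathbb E\int f(X_{s(x)},y)\,dP(x,y)=(PK)f.$$

Apply this identity with $f=d'$. By Lemma 2, (4) and (5), on $E_t$,

$$\mathbb E[(Q-G)v\mid\mathcal F_t]=\frac{[Q^n\phi-G^n\phi]-[(QK)^n\phi-(GK)^n\phi]}{2n}\ge\frac{\Delta/2-\Delta/4}{2n}=\mu .$$

Apply it again with $f=d'^2$. Since $v^2\le\frac12[d(x,y)^2+d'(X_{s(x)},y)^2]$, Lemma 2 also gives $\mathbb E[(Q+G)v^2\mid\mathcal F_t]\le\sigma^2$. The hypotheses of Lemma 3 therefore hold.

**Termination.** Suppose $E_1,\dots,E_R$ all occur. Apply (3) at each $x$, with $k=2$ and $a_t(y)=v_t(x,y)$. Bound the maximum from below by its value at the observed label, and integrate against $Q$. This gives

$$\sum_{t\le R}A_t\le\frac{\log2}{\xi}\le\frac{R\mu}2-\frac{\log(2/\delta)}\xi,$$

where the second inequality is the choice of $R$. By Lemma 3, this has probability at most $\delta/2$.

**Number of draws.** One draw from $M$ or $G$ costs one draw from $Q$. To simulate $K$, read a fresh stream of draws from $M$, and serve each request for cell $j$ with the next unused stream point in that cell. The points obtained are independent and have exactly the required conditional laws.

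Steps 2 and 3 each apply $K$ to some number $q$ of independent points whose features have law $M$. Step 3 also needs one representative per cell. Let $q'=\max\{q,L\}$, and let $p\ge\rho/4$ be the mass of a cell. The choice of $L$ ensures that $q'p\ge3\log(2/(\rho\delta'))\ge1$.

By Chernoff's bounds, the cell receives at most $2q'p+1\le3q'p$ requests, and at least $4q'p$ of the first $8q'$ stream points, except with probability $2e^{-q'p/3}\le\rho\delta'$. So $8q'$ stream points suffice for all cells, except with probability $\delta'$.

Outside four events of probability at most $\delta'$ each, a round is therefore accurate and uses

$$O\big(L+n\Delta^{-2}\log(1/\delta')\big)=O\big(n\Delta^{-2}\log(n/(\Delta\delta))\big)$$

draws. Multiplying by $R=O(n\Delta^{-2}\log(en)\log(1/\delta))$ gives the stated budget. If the algorithm exceeds this budget or completes $R$ rounds, it returns the trivial partition. The total failure probability is at most $4R\delta'+\delta/2=\delta$.

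Finally, each $v_t$ is stored as a list of sample points and random choices. One evaluation costs $4n$ calls to $U$, once the value of $g$ in round $t$ is known. Evaluating $v_1,v_2,\dots$ in order at a point, for both labels, costs at most $8nR$ calls. The running time is thus polynomial. ∎

### A.2 Proof of Theorem 9

Let $k=\lfloor c_1n^2/J^4\rfloor$, where $c_1\le1$ is a small constant fixed below. For large $n$ we have $k\ge n$.

**The estimator.** Form $n$ observations by tossing a fair coin each time and taking an unused point from $F$ or from $H$ accordingly. Call an index $i$ *paired* if both $(i,1)$ and $(i,-1)$ appear, and let $m$ be the number of paired indices. For each of them, let $I_i$ and $I_i'$ indicate whether the first appearances of $(i,1)$ and $(i,-1)$ came from $F$. Put

$$\hat\Gamma(b)=\frac1m\sum_{i\text{ paired}}(I_i-b)(I_i'-b),\qquad t=\sqrt{\frac{\log32}{2m}} .$$

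Let $\hat b$ be the infimum of those $b\in[0,\frac12]$ with $\hat\Gamma(b)<-2t$. Take $\hat b=\frac12$ if there is no such $b$ or if $m=0$. Return $U=\hat b/(1-\hat b)$.

**Honesty.** Let $F,H$ be arbitrary distributions on $\mathcal X$, and set $\zeta(x)=F(x)/(F(x)+H(x))$. Given the observed points, the indicators are independent. The conditional mean of $\hat\Gamma(b)$ is

$$\Gamma(b)=\frac1m\sum_{i\text{ paired}}\big(\zeta(i,1)-b\big)\big(\zeta(i,-1)-b\big).$$

Apply Hoeffding's inequality to the averages of $I_iI_i'$ and of $(I_i+I'_i)/2$. With conditional probability at least $\frac78$,

$$|\hat\Gamma(b)-\Gamma(b)|\le2t\qquad\text{for all }b\in[0,\tfrac12]. \tag{6}$$

Since $F\ge\kappa^*H$, we have $\zeta\ge b^*:=\kappa^*/(1+\kappa^*)$ at every observed point. Hence $\Gamma(b)\ge0$ for all $b\le b^*$. On the event (6), it follows that $\hat b\ge b^*$ and $U\ge\kappa^*$.

**Accuracy.** Under $(F_\omega,H)$, the two values of $\zeta$ at every index are

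$$b^*=\frac{1-\epsilon}{2-\epsilon}\le\frac12-\frac\epsilon4,\qquad\frac{1+\epsilon}{2+\epsilon}\ge\frac12+\frac\epsilon6 .$$

So $\Gamma(b^*+\epsilon/40)\le-\epsilon^2/240$. This is below $-4t$ once $m\ge C_1J^4$, for a universal constant $C_1$. Then (6) gives $\hat b\le b^*+\epsilon/40$. The map $b\mapsto b/(1-b)$ is 4-Lipschitz on $[0,\frac12]$, so $U\le\kappa^*+\epsilon/10$.

It remains to bound $m$ from below. Every point has probability at least $1/(4k)$ under $(F_\omega+H)/2$. Each half of the sample therefore contains a given point with probability at least $1-e^{-n/(12k)}\ge n/(24k)$. This gives

$$\mathbb Em\ge\frac{n^2}{576k}\ge\frac{J^4}{576c_1}.$$

Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983), so $\operatorname{Var}m\le\mathbb Em$. For $c_1$ small enough, Chebyshev's inequality gives $m\ge C_1J^4$ with probability at least $\frac78$. This proves (i).

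**The lower bound.** Draw $\omega$ uniformly. The sample from $H$ carries no information about it. In the sample from $F_\omega$, the indices $i$ are uniform. Some index appears $J$ or more times with probability at most

$$k\binom NJk^{-J}\le k\Big(\frac{eN}{Jk}\Big)^J .$$

This is at most $\frac1{100}$ when $N\le(Jk/e)(100k)^{-1/J}$. Since $k\le n^2$, that condition follows from $N\le c\,n^{2-2/J}/J^3$ for small $c$.

Suppose no index appears that often. Let $D_i$ be the count of $(i,1)$ minus the count of $(i,-1)$. By Bayes' rule and the concavity of $\tanh$ on $[0,\infty)$,

$$\big|\mathbb E[\omega_i\mid\text{data}]\big|=\tanh\big(|D_i|\operatorname{artanh}\epsilon\big)\le|D_i|\,\epsilon\le\tfrac1{10}.$$

For the returned set,

$$\frac{F_\omega(S)}{H(S)}=1+\epsilon W,\qquad W=\frac1{|S|}\sum_{(i,z)\in S}\omega_iz .$$

Given the data and the randomness of the rule, $1-W$ is nonnegative and has mean at most $1.1$. The ratio is at most $\kappa^*+\epsilon/4$ exactly when $1-W\ge1.75$. By Markov's inequality, the overall probability of this event is at most $1.1/1.75+0.01<\frac23$. Since this holds on average over $\omega$, it holds for some $\omega$. ∎

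## References

Blanchard, G., Flaska, M., Handy, G., Pozzi, S., and Scott, C. (2016). Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics*, 10. arXiv:1303.1208.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *JMLR*, 11.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Casacuba, S., Dwork, C., and Vadhan, S. (2024). Complexity-theoretic implications of multicalibration. *STOC*.

de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. (2026). Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.

Donoho, D. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16.

Dwork, C., Kim, M., Reingold, O., Rothblum, G., and Yona, G. (2021). Outcome indistinguishability. *STOC*.

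Dwork, C. and Tankala, P. (2025). Efficient and private property testing via indistinguishability. Preprint.

Freund, Y. and Schapire, R. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55.

Garg, S., Wu, Y., Smola, A., Balakrishnan, S., and Lipton, Z. (2021). Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*.

Gerber, P., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. *COLT*.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *FOCS*.

Jagielski, M., Ullman, J., and Oprea, A. (2020). Auditing differentially private machine learning: How private is private SGD? *NeurIPS*.

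Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Liu, T. and Tao, D. (2016). Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 38.

Marcussen, C., Putterman, A., and Vadhan, S. (2025). Characterizing the distinguishability of product distributions through multicalibration. *CCC*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Menon, A., van Rooyen, B., Ong, C. S., and Williamson, R. (2015). Learning from corrupted binary labels via class-probability estimation. *ICML*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

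Ramaswamy, H., Scott, C., and Tewari, A. (2016). Mixture proportion estimation via kernel embeddings of distributions. *ICML*.

Reeve, H. and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*.

Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.

Scott, C. (2015). A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Yao, A. (1982). Theory and applications of trapdoor functions. *FOCS*.
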